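# Almost-Isometric Embeddings of Finite Metrics into Spheres of Positive Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite metric space embeds with distortion close to one into a closed surface of uncontrolled curvature. We determine, up to polylogarithmic factors, the dimension needed when the Ricci curvature must be nonnegative. For $0<\varepsilon\le1/2$, every $n$-point metric space embeds with distortion $1+\varepsilon$ into a sphere of dimension at most $n(\varepsilon^{-1}\log n)^{O(1)}$ with a smooth metric of positive Ricci curvature. At each fixed distortion below $\sqrt2$, the $n$-vertex square grid needs dimension $\Omega(n)$ in any complete manifold of nonnegative Ricci curvature. Both bounds come from a characterization of individual metrics. We define a number $\nu_D(X)$ that a semidefinite program determines within a constant factor. If $X$ embeds with distortion $D$ into a complete $N$-manifold of nonnegative Ricci curvature, then $\nu_D(X)\le N$. Conversely, $X$ embeds with distortion $(1+\varepsilon)D$ into a sphere of positive Ricci curvature and dimension at most $\nu_D(X)(\varepsilon^{-1}\log n)^{O(1)}$. As an application, multiple-unicast coding advantage on such spheres can grow as a power of the dimension.

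## I. Introduction

A finite metric space records the pairwise distances in a network or a data set. Embedding it into a structured space makes the geometry of that space available, at a price measured by distortion and dimension. For linear targets this price is well understood. Bourgain [2] embedded every $n$-point metric into Hilbert space with distortion $O(\log n)$. Johnson and Lindenstrauss [3] reduced Euclidean sets to logarithmic dimension. Matoušek [4] showed that general metrics need normed spaces of dimension $\Omega(n)$ when the distortion is small.

The manifold hypothesis suggests curved targets instead. Liu, Li, and Li [1] proved that every finite metric embeds almost isometrically into a smooth closed surface, so low dimension alone says nothing about a finite sample. They asked which metrics remain embeddable when the surface must obey a regularity bound, such as a bound on curvature.

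We study the version of this question in which the Ricci curvature is nonnegative and the dimension may vary. This curvature condition controls volume growth and diffusion. Its most familiar consequence for samples is the Bishop–Gromov packing bound, by which $n$ equidistant points need dimension $\Omega(\log n)$. What else does it require of a sample, and which requirements are sufficient?

We show that, up to polylogarithmic factors in the dimension and $1+\varepsilon$ in the distortion, heat flow accounts for every obstruction. Running it for time of order $s^2$ makes a sample look Euclidean below scale $s$, and changes distances by at most $\sqrt N s$. We record this property as a list of inequalities on the sample, called a *profile*. We then build a manifold from any profile.

The paper makes three contributions.

1. **A characterization.** The best profile of a finite metric determines the dimension it needs, with the losses just stated. This holds at every distortion, and the best profile is approximated by a semidefinite program.
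2. **The worst-case dimension.** For fixed distortion $1<D<\sqrt2$, the worst $n$-point metric needs dimension between $\Omega(n)$ and $n(\log n)^{O(1)}$. A planar grid is nearly extremal. In contrast, polylogarithmic dimension suffices for unweighted graphs of polylogarithmic diameter, including expanders, and for any fixed power $d^\theta$, $0<\theta<1$, of any metric.
3. **Coding advantage under a curvature bound.** In space information flow, spheres of positive Ricci curvature and arbitrarily large dimension $N$ can have coding advantage $N^{\Omega(1)}$.

Sections II and III cover earlier work and definitions. Sections IV and V present the results and the plan of proof. Sections VI–VIII establish the characterization, Section IX estimates profiles, and Section X treats network coding. Section XI lists open problems.

## II. Related Work

### A. Finite Metrics and Curved Targets

Linial, London, and Rabinovich [5] expressed Euclidean distortion as a semidefinite program. Nonnegative *sectional* curvature restricts finite subsets in all dimensions [8], although the square root of every finite metric embeds almost isometrically into an infinite-dimensional nonnegatively curved space [9]. Exact embeddability into CAT(0) spaces is undecidable [10].

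Fefferman *et al.* test for manifolds of controlled reach and volume [6], and reconstruct manifolds of bounded geometry from dense samples [7]. Our samples need not be dense. From [1] we take two devices: a private, slightly lengthened path for each pair, and maps in both directions that certify the distances.

### B. Ricci Curvature and Heat Flow

Offsetting negative curvature by a high-dimensional sphere factor is a classical method, associated with Nabonnand [11] and Wei [12]. Pan and Wei [13] used it to place a snowflaked line in a Ricci limit space. Section VIII is a form of this method. The new issue is how many dimensions a given metric needs.

Section VI rests on standard Bakry–Émery inequalities [15]. Gigli and Mantegazza [16] studied transport distances between heat kernels. Chow and Koirala [17] studied the Fisher metric and divergences of heat kernels along Ricci flow. Our estimates are two-point forms of known infinitesimal bounds and monotonicity, and our main contribution is their converse. The grid bound quantifies the fact that non-Euclidean normed spaces are not Ricci limits [14].

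### C. Thin Sets and Shortest Paths

Section IX is related to Bate's flattening of purely unrectifiable spaces by Lipschitz perturbations [18]. It also uses an approximate form of a principle behind distance preservers [19]: two shortest paths are interchangeable between their meetings. Local functions are joined by cutting them off near the boundaries of a random partition, as in Rao [21].

## III. Preliminaries

### A. Finite Metrics and Embeddings

Throughout, $(X,d)$ has $n\ge2$ points, $\log$ has base two, and implied constants are absolute unless stated otherwise. The *aspect ratio* is the largest distance divided by the smallest nonzero distance. For a map $f$ into a Hilbert space, put $[f](x,y)=|f(x)-f(y)|$. Pseudometrics of this form are *Euclidean*. Inequalities between functions of pairs are meant pairwise.

A map into a Riemannian manifold $M$ has distortion at most $D$ if, after rescaling $M$, it satisfies $d/D\le d_M\le d$. Let $N_D(X)$ be the least dimension of a complete connected manifold with $\operatorname{Ric}\ge0$ that admits such a map. Define $N_D^+(X)$ likewise, using smooth metrics with $\operatorname{Ric}>0$ on standard spheres.

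We use the following results.

- **Bourgain [2].** Every $n$-point pseudometric $d$ admits a Euclidean $b$ with $d/O(\log n)\le b\le d$.
- **Johnson–Lindenstrauss [3].** If $b$ is Euclidean and $0<\alpha\le1/2$, some $F:X\to\mathbb R^{O(\alpha^{-2}\log n)}$ has $(1-\alpha)b\le[F]\le b$.
- **Kirszbraun [23].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Schoenberg [23].** If $b$ is Euclidean, so is $(1-e^{-b^2})^{1/2}$.
- **Random partitions [20].** For $R>0$, every $n$-point pseudometric has a random partition into clusters of diameter at most $R$ that splits any given ball of radius $t$ with probability $O(t\log n/R)$.

### B. Profiles

**Definition III.1.** Let $D,L\ge1$. A *$(D,L)$-profile* of $X$ assigns to each $s>0$ a Euclidean pseudometric $e_s$ and a pseudometric $w_s$ such that

- (P1) $e_s\le\min(d,s)$;
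- (P2) $e_{s'}^2\le e_s^2+d^4/s^2$ whenever $s'\ge s$;
- (P3) $d/D-Ls\le w_s\le d$ and $w_s^2\le e_s^2+d^4/s^2$.

Let $\nu_D(X)$ be the infimum of $L^2$ over all such profiles.

This number is invariant under rescaling. Given $e_s,w_s\le d$, the two quadratic inequalities hold automatically on pairs with $d\ge s$.

Let $d^{(s)}$ be the shortest-path pseudometric obtained by giving length zero to all pairs with $d\le s$. Then $d-ns\le d^{(s)}\le d$. Hence $e_s=0$ and $w_s=d^{(s)}$ form a $(1,n)$-profile.

A *dyadic profile* is defined only for $s\in2^{\mathbb Z}$, with (P1) weakened to $e_s\le d$.

**Lemma III.2 (Dyadic scales suffice).** A dyadic $(D,L)$-profile yields a $(D,4L)$-profile.

*Proof.* Let $\hat s$ be the power of two in $[2s,4s)$. Set $w'_s=w_{\hat s}$ and $(e'_s)^2=s^2(1-\exp(-e_{\hat s}^2/s^2))$. Then $e'_s$ is Euclidean, $e'_s\le\min(e_{\hat s},s)$, and $e_{\hat s}^2\le(e'_s)^2+d^4/(2s^2)$. Since $d^4/\hat s^2\le d^4/(4s^2)$, all three conditions follow. ∎

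### C. Space Information Flow

We use the model of [1]. Independent unicast sessions have terminals in a metric space, relays may be placed anywhere, and a link costs its bandwidth times its length. Optimal routing cost is the rate-weighted sum of the source–sink distances. The *coding advantage* is this sum divided by the infimum of the costs of zero-error network codes.

## IV. Main Results

In this section, $0<\varepsilon\le1/2$ and $C$ is an absolute constant.

### A. The Dimension of an Individual Metric

**Theorem IV.1 (Characterization).** For every $n$-point metric space $X$ and every $D\ge1$,
$$\nu_D(X)\le N_D(X),\qquad N^+_{(1+\varepsilon)D}(X)\le\nu_D(X)\,(\varepsilon^{-1}\log n)^C .$$
The sphere in the second inequality can also be given any dimension above this bound.

Some loss depending on $n$ is unavoidable. An equilateral space has $\nu_D=1$, while volume comparison gives $n\le(2D+1)^{N_D}$.

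**Corollary IV.2 (Semidefinite test).** If $X$ has aspect ratio $\Delta$, a semidefinite program of size polynomial in $n$ and $\log(2\Delta)$ determines $\nu_D(X)$ within a factor of $16$.

*Proof.* Minimize $L$ over dyadic profiles. Below the smallest distance take $e_s=0$ and $w_s=d$. Above the largest distance take $e_s=w_s=0$. At the remaining scales, represent $e_s$ by a Gram matrix. All constraints are linear or convex quadratic in these matrices, the values of $w_s$, and $L$. Apply Lemma III.2. ∎

### B. The Worst-Case Dimension

**Theorem IV.3 (Nearly linear dimension).**

(a) Every $n$-point metric space satisfies $N^+_{1+\varepsilon}(X)\le n(\varepsilon^{-1}\log n)^C$.

(b) Let $k\ge2$ and $1\le D<\sqrt k$. The grid $X=\{0,\dots,m\}^k$ with its $\ell_1$ metric satisfies $N_D(X)\ge c\,n^{2/k}$, where $c>0$ depends only on $k$ and $D$.

**Theorem IV.4 (Small aspect ratio and snowflakes).**

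(a) If $X$ has aspect ratio $\Delta$, then $N^+_{1+\varepsilon}(X)\le\Delta^2(\varepsilon^{-1}\log n)^C$.

(b) If $d=\rho^\theta$ for a metric $\rho$ and $0<\theta<1$, then $N^+_{1+\varepsilon}(X)\le(C\log n)^{2\theta/(1-\theta)}(\varepsilon^{-1}\log n)^C$.

### C. Coding Advantage

**Corollary IV.5.** There is an absolute $c>0$ such that, for arbitrarily large $N$, some metric of positive Ricci curvature on $S^N$ carries a finite family of unicast demands with coding advantage at least $N^c$.

## V. Proof Overview

A manifold gives a profile through its heat kernels. We take $e_s$ to be a statistical distance between kernels and $w_s$ to be their transport distance.

For the converse, we realize each scale of a profile as a metric on $\mathbb R^k$, with $k$ polylogarithmic. Nearby points are positioned according to $e_s$, and distant points are joined by private bridges. A conformal factor makes it expensive to leave this configuration. Condition (P3) excludes shortcuts, and (P2) lets us contract each scale onto the next.

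We then stack these metrics along a height coordinate $r$, placing scale $s$ at height roughly $Ls$. Up to polylogarithmic factors, the curvature of the stack is bounded by $L^2/r^2$. The slices shrink as $r$ grows, so $r$ is concave. A sphere factor of dimension about $L^2$ turns this concavity into positive Ricci curvature.

Finally, we show that every metric has a profile with $L$ about $\sqrt n$. Two geodesics disagree on only a short part of the clusters they share. A second-moment argument therefore chooses one coordinate in each cluster while losing about $\sqrt n$ along any geodesic. We deform the metric gradually toward these coordinates, so that only exact geodesics have to be considered.

## VI. Profiles from the Heat Kernel

Let $M$ be a complete connected $N$-manifold with $\operatorname{Ric}\ge0$. Write $H_t$ for the semigroup generated by its Laplacian, $\mu_t^x$ for the heat kernel based at $x$, and $V_t^x(f)$ for the variance of $f$ under $\mu_t^x$. The kernel is a smooth positive probability density. Laplacian comparison gives $\int d_M(x,\cdot)^2\mu_t^x\le2Nt$.

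For bounded Lipschitz $f$, we have [15, Chs. 3–4]
$$|\nabla H_tf|^2\le H_t|\nabla f|^2,\qquad V_T^x(f)=2\int_0^TH_\tau\big(|\nabla H_{T-\tau}f|^2\big)(x)\,d\tau .$$
The first formula makes the integrand in the second nondecreasing. Consequently, for $t\le T$,
$$2t|\nabla H_tf|^2(x)\le V_t^x(f)\le2t\operatorname{Lip}(f)^2,\qquad V_t^x(H_{T-t}f)\le\frac tT V_T^x(f).\tag{1}$$
The last inequality extends to bounded continuous $f$ by approximation.

*Proof of the first inequality in Theorem IV.1.* Regard $X$ as a subset of $M$ with $d/D\le d_M\le d$. For $t=s^2/8$, define
$$e_s(x,y)^2=4t\int_M\frac{(\mu_t^x-\mu_t^y)^2}{\mu_t^x+\mu_t^y},\qquad w_s=\sup_\phi\,[H_t\phi],$$
where $\phi$ ranges over bounded $1$-Lipschitz functions. The identity
$$\frac{(a-b)^2}{a+b}=2\int_0^\infty(ae^{-\lambda a}-be^{-\lambda b})^2\,d\lambda$$
shows that $e_s$ is Euclidean. Also, $e_s^2\le8t=s^2$.

By duality, the first inequality in (1) gives $\int(\partial_v\mu_t^x)^2/\mu_t^x\le1/(2t)$ for every unit vector $v$ at $x$. Integrating along a minimizing geodesic yields
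$$\big\|\sqrt{\mu_t^x}-\sqrt{\mu_t^y}\big\|_2\le d_M(x,y)/\sqrt{8t}.$$
Since $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$, we get $e_s\le d_M$. This proves (P1).

For bounded $f$, put $\delta=H_tf(x)-H_tf(y)$. Subtract from $f$ the average of these two means and apply Cauchy–Schwarz:
$$\delta^2\le e_s(x,y)^2\left(\frac{V_t^x(f)+V_t^y(f)}{4t}+\frac{\delta^2}{s^2}\right).\tag{2}$$

If $f$ is $1$-Lipschitz, then $|\delta|\le d_M(x,y)$, and (1) and (2) give $w_s^2\le e_s^2+d^4/s^2$. Moreover, $|H_t\phi-\phi|\le\sqrt{2Nt}$. Taking $\phi$ to be a truncated distance function gives $w_s\ge d_M-\sqrt Ns$. Thus (P3) holds with $L=\sqrt N$.

For (P2), let $s'\ge s$ and $T=s'^2/8$. We may assume $e_{s'}(x,y)>0$. Put
$$f_0=\frac{4T}{e_{s'}(x,y)}\cdot\frac{\mu_T^x-\mu_T^y}{\mu_T^x+\mu_T^y}.$$
Then $H_Tf_0(x)-H_Tf_0(y)=e_{s'}(x,y)$ and $V_T^x(f_0)+V_T^y(f_0)\le4T$. Apply (1) and (2) to $f=H_{T-t}f_0$. The result is $e_{s'}^2\le e_s^2(1+e_{s'}^2/s^2)\le e_s^2+d^4/s^2$. ∎

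## VII. Contracting Metrics from a Profile

Fix a $(D,L)$-profile with $L\le n$, and let $\varepsilon$ be smaller than a suitable absolute constant. Put
$$P=\varepsilon^{-1}\log n,\qquad\alpha=P^{-8},\qquad Q=P^{100},\qquad\ell_j=Q^j .$$
Thus $\varepsilon\ge1/P$, and $P$ exceeds any absolute constant needed below.

Call a Riemannian metric on $\mathbb R^k$ *$(A,\ell)$-regular* if its coefficient matrix is constant outside a compact set, has inverse of norm at most $A$, and has partial derivatives of order $i$ bounded by $A\ell^{-i}$ for $i=0,1,2$.

**Proposition VII.1 (Contracting sequence).** For some $k\le P^{19}$ and all $j\ge0$, there are smooth metrics $g_j\ge|d\xi|^2$ on $\mathbb R^k$, diffeomorphisms $\Theta_j$ of $\mathbb R^k$ that are linear outside compact sets, and maps $p_j:X\to\mathbb R^k$, with these properties.

1. $\Theta_j^*g_{j+1}\le(1-\alpha)g_j$.
2. Both $g_j$ and $\Theta_j^*g_{j+1}$ are $(P^{O(1)},\ell_j)$-regular.
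3. The metric $g_j$ equals $|d\xi|^2$ on each Euclidean ball $B(p_jx,\ell_j)$, and $\Theta_j$ maps this ball into $B(p_{j+1}x,\ell_{j+1})$.
4. For every pair, $d_{g_j}(p_jx,p_jy)\ge(1-\varepsilon)d(x,y)/D-2L\ell_{j+4}$. If $\ell_{j+2}<d(x,y)\le n\ell_{j+8}$, then also $d_{g_j}(p_jx,p_jy)\le(1+7\varepsilon)d(x,y)$.

### A. Points and Bridges

A slight change of exponent will make the contraction strict. Set $\beta=P^{-3}$, $\sigma=Q^{-\beta}\le1-\beta$, $s_j=\ell_{j+4}$, and $c_j=d\cdot(d/s_j)^\beta$. Then $c_{j+1}=\sigma c_j$. Since $(nQ^5)^\beta\le1+\varepsilon$,
$$d\le(1+\varepsilon)c_j\ \text{ if }d\ge\ell_{j-1},\qquad c_j\le(1+\varepsilon)d\ \text{ if }d\le n\ell_{j+8}.\tag{3}$$

By convexity, the shortest-path metric generated by the lengths $d^{1+\beta}$ is at least $n^{-\beta}d^{1+\beta}$. The theorems of Bourgain and Johnson–Lindenstrauss therefore give maps $z$ and $F_j$, in a common dimension $O(P^{17})$, with
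$$d^{1+\beta}/P\le[z]\le d^{1+\beta},\qquad(1-\alpha)e_{s_j}\le[F_j]\le e_{s_j}.$$
By (P1), we can translate $F_j$ so that $|F_j|\le s_j$. Let $p_j=(F_j,\varepsilon s_j^{-\beta}z)$, and call its target space $E$. Then
$$c_j/P^2\le[p_j]\le d+\varepsilon c_j,\qquad|p_{j+1}-\sigma p_j|\le2\ell_{j+5}.\tag{4}$$

Call a pair *local at stage $j$* if $\ell_{j-1}\le d\le P^3\ell_{j+3}$. On local pairs,
$$[p_{j+1}]\le(1-5\alpha)[p_j],\qquad(1-\varepsilon)w_{s_j}\le(1-5\alpha)[p_j].\tag{5}$$
Indeed, such pairs have $d^4/s_j^2\le\alpha d^2\le c_j^2/P^4$. By (P2), $[F_{j+1}]^2\le[F_j]^2+3\alpha d^2$. The squared distance in the second component falls by at least $\beta c_j^2/P^4\ge\alpha Pd^2/2$. As $[p_j]\le2d$, the first inequality follows. Condition (P3) gives $w_{s_j}\le[p_j]/(1-\alpha)$, which implies the second.

In a further space $V$ of dimension $O(\log n)$, choose a unit vector $v_{xy}$ for each unordered pair, with mutual inner products at most $1/2$. Write $\mathbb R^m=E\oplus V$, so that $m\le P^{18}$.

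For each pair with $d>\ell_{j+2}$, its *bridge at stage $j$* is the polygonal path through
$$p_jx,\qquad p_jx+hv_{xy},\qquad p_jy+hv_{xy},\qquad p_jy,$$
with $h$ chosen to give total length $\lambda=(1+5\varepsilon)c_j$. We parametrize bridges by arclength. By (3) and (4), $h\ge\varepsilon c_j$ and $\lambda\ge d$. Each side has length at least $\lambda/(2P^2)>4\ell_{j+1}$.

Let $E_j$ consist of the points of $E$ within distance $\ell_{j+2}$ of $p_j(X)$. Let $Y_j$ be the union of $E_j$ and the bridges at stage $j$.

### B. Extension of Local Contractions

**Lemma VII.2 (Local extension).** Let $Z\subset\mathbb R^m$ be compact. Let $T$ be a $\Lambda$-Lipschitz map from $Z$ to a Euclidean space that is $a$-Lipschitz on pairs at distance at most $\rho$, where $a\le1\le\Lambda$. Then $T$ has a $5\Lambda$-Lipschitz extension to $\mathbb R^m$ that is $(a+\alpha)$-Lipschitz on convex subsets of the $\rho/\sqrt Q$-neighborhood of $Z$.

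*Proof.* Take the partition of unity $\{\chi_\nu\}$ by products of tent functions on the cubic lattice of mesh $\rho/(4\sqrt m)$. Each $\chi_\nu$ is supported in $B(\nu,\rho/4)$, and $\sum|\nabla\chi_\nu|\le8m^{3/2}/\rho$. Let $T_\nu$ be an $a$-Lipschitz extension of $T|_{Z\cap B(\nu,\rho/2)}$. Put $\tilde T=\sum\chi_\nu T_\nu$ and $t=\rho/\sqrt Q$.

Suppose $\xi_0\in Z$ and $|\xi-\xi_0|<2t$. Every $T_\nu$ that contributes near $\xi$ agrees with $T$ at $\xi_0$. Hence $|\tilde T\xi-T\xi_0|\le|\xi-\xi_0|$, and at almost every such $\xi$,
$$\|d\tilde T\|\le a+16m^{3/2}t/\rho\le a+\alpha .$$
This controls pairs in the $t$-neighborhood of $Z$ at distance at most $t$. For a more distant pair in that neighborhood,
$$|\tilde T\xi-\tilde T\xi'|\le2t+\Lambda(|\xi-\xi'|+2t)\le5\Lambda|\xi-\xi'|.$$
Extend from the $t$-neighborhood by Kirszbraun's theorem. ∎

**Lemma VII.3 (Extension over the bridges).** Let $f$ map $X$ to a Euclidean space, with $[f]\le d+\varepsilon c_j$ on all pairs and $[f]\le(1-5\alpha)[p_j]$ on pairs local at stage $j$. For each bridge $\gamma:[0,\lambda]\to Y_j$ from $p_jx$ to $p_jy$, let $\omega_\gamma$ be a $(1-5\alpha)$-Lipschitz path on $[0,\lambda]$ from $f(x)$ to $f(y)$. Then there is a $P^5$-Lipschitz map $T$ on $\mathbb R^m$ such that:

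- (a) $T$ is $(1-3\alpha)$-Lipschitz on convex subsets of the $\sqrt Q\ell_j$-neighborhood of $Y_j$;
- (b) $|T(p_jx)-f(x)|\le\ell_j$ for all $x$, and $T(E_j)\subset\operatorname{span}f(X)$;
- (c) each $T(\gamma(t))$ is within $\ell_j$ of a point $\omega_\gamma(t')$ with $|t'-t|\le12\ell_{j+1}$.

*Proof.* Take a maximal set $X'\subset X$ with mutual distances at least $\ell_{j-1}$. The map $p_jx\mapsto f(x)$ on $p_j(X')$ is $2P^2$-Lipschitz. Pairs in $X'$ with $[p_j]\le\ell_{j+3}$ are local. Lemma VII.2 therefore gives a $10P^2$-Lipschitz extension $T_0$ into $\operatorname{span}f(X)$. It is $(1-4\alpha)$-Lipschitz on convex sets within $\sqrt Q\ell_{j+2}$ of $p_j(X')$. Comparing $x\in X$ with a nearest point of $X'$ gives
$$|T_0(p_jx)-f(x)|\le2(10P^2+1)\ell_{j-1}\le\ell_j .$$

Set $T=T_0$ on $E_j$, and write $\rho=\ell_{j+1}$. For each bridge, add to $\omega_\gamma$ an affine correction of size at most $\ell_j$, obtaining a path $\tilde\omega$ from $T_0(p_jx)$ to $T_0(p_jy)$. Let $\vartheta$ be the nondecreasing surjection of $[0,\lambda]$ that is constant within $2\rho$ of the parameter of each of the four vertices, and has slope $\lambda/(\lambda-12\rho)$ elsewhere. Put $T(\gamma(t))=\tilde\omega(\vartheta(t))$. This gives (b) and (c). Since $\lambda\ge Q\rho$, the path $T\circ\gamma$ is $(1-4\alpha)$-Lipschitz.

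We check the hypotheses of Lemma VII.2 for $\xi,\xi'\in Y_j$.

Suppose first that they lie on a common bridge. Their distance along it is at most $2P^2|\xi-\xi'|$. If $|\xi-\xi'|\le\rho$, they either lie on one side or lie within $\rho$ of a common corner. In the latter case they have the same image.

Otherwise, let $t,t'$ be the norms of their $V$-components. The choice of the vectors $v_{xy}$ gives $t+t'\le2|\xi-\xi'|$. Let $\bar\xi$ be the nearer end of the bridge containing $\xi$, or $\xi$ itself if $\xi\in E_j$. The arc from $\xi$ to $\bar\xi$ has length at most $Pt$. Thus
$$|T\xi-T\xi'|\le P(t+t')+10P^2\big(|\xi-\xi'|+P(t+t')\big)\le P^4|\xi-\xi'|.$$
If also $|\xi-\xi'|\le\rho$, then $t,t'\le2\rho$. So $\bar\xi,\bar\xi'$ are the orthogonal projections of $\xi,\xi'$ to $E$, and $T\xi=T_0\bar\xi$, $T\xi'=T_0\bar\xi'$. The segment between these projections lies in the region where $T_0$ contracts.

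Hence $T$ is $P^4$-Lipschitz on $Y_j$, and $(1-4\alpha)$-Lipschitz at distances up to $\rho$. Apply Lemma VII.2 again. ∎

### C. The Metrics and Diffeomorphisms

*Proof of Proposition VII.1.* **The map between stages.** By (4) and (5), Lemma VII.3 applies to $f=p_{j+1}$ with the following paths. If $d>\ell_{j+3}$, the pair has a bridge $\gamma^+$ at stage $j+1$, and we take $\omega_\gamma(t)=\gamma^+(\sigma t)$. Otherwise we take the straight segment at constant speed. Its length is at most $(1+2\varepsilon)c_j\le(1-5\alpha)\lambda$. Its length is also at most $2\ell_{j+3}$, so it lies in $E_{j+1}$.

Call the resulting map $T_j$. By (b), $T_j(E_j)\subset E_{j+1}$. Together with (c), this puts $T_j(Y_j)$ within $\ell_j$ of $Y_{j+1}$.

We also have $|T_j\zeta-\sigma\zeta|=O(\ell_{j+5})$ on $Y_j$. Within $2\ell_{j+3}$ of $p_j(X)$, this follows from (4), (b), and the Lipschitz bound. Every other point lies on a bridge $\gamma$ that has a successor $\gamma^+$. The polygons $\sigma\gamma$ and $\gamma^+$ have equal length, and their corresponding vertices are $O(\ell_{j+5})$ apart by (4). Their arclength parametrizations are then $O(\ell_{j+5})$ apart as well, and (c) gives the claim. It follows that $|T_j\zeta-\sigma\zeta|\le\ell_{j+6}$ throughout the $\sqrt Q\ell_j$-neighborhood of $Y_j$.

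**Making the map invertible.** To *mollify at radius $\ell$* will mean to convolve with a smooth even product density supported in $B(0,\ell)$. Each of the first three derivatives then costs a factor $P^{O(1)}/\ell$.

Compose $T_j-\sigma\,\mathrm{id}$ with the nearest-point projection onto $B(0,\ell_{j+6})$, and mollify at radius $\ell_{j-1}$. The resulting map $a$ has $|a|\le\ell_{j+6}$ and $\operatorname{Lip}(a)\le2P^5$. Within $\sqrt Q\ell_j/2$ of $Y_j$, the map $\sigma\,\mathrm{id}+a$ is the mollification of $T_j$. There it has derivative of norm at most $1-3\alpha$ and differs from $T_j$ by at most $\ell_j$.

Let $k=2m$, write $\xi=(\zeta,\eta)\in\mathbb R^m\times\mathbb R^m$, and regard $Y_j$ as lying in $\{\eta=0\}$. Put $t_j(\xi)=\operatorname{dist}(\xi,Y_j)/\ell_j$. By mollifying a piecewise linear function of $t_j$ at radius $\ell_j$, choose a cutoff $0\le\chi\le1$ with
$$\chi=1\text{ for }t_j\le Q,\qquad\chi=0\text{ for }t_j\ge Q^{13}/2,\qquad|\nabla\chi|\le4/\ell_{j+13}.$$
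With $\kappa=Q^{-6}$, define
$$\Theta_j(\zeta,\eta)=\big(\sigma\zeta+\kappa\eta+\chi a(\zeta),\ \kappa^2\eta+\kappa\chi a(\zeta)\big).$$
This is the map $(\zeta,\eta)\mapsto(\zeta,\eta+\chi a/\kappa)$ followed by the invertible linear map $(\zeta,\eta)\mapsto(\sigma\zeta+\kappa\eta,\kappa^2\eta)$. The $\eta$-derivative of $\chi a/\kappa$ has norm at most $4/Q$. Hence $\Theta_j$ is a diffeomorphism, it is linear outside a compact set, and $\|(d\Theta_j)^{-1}\|\le P^{O(1)}$.

The formula gives $\|d\Theta_j\|\le P^6$ everywhere. It gives $\|d\Theta_j\|\le1-\alpha$ where $t_j\le\sqrt Q/2$ or $t_j>Q^{13}$. On $Y_j$, the maps $\Theta_j$ and $(T_j,0)$ differ by at most $2\ell_j$. Therefore
$$|\Theta_j(p_jx)-p_{j+1}x|\le3\ell_j,\qquad t_{j+1}\circ\Theta_j\le(P^6t_j+3)/Q.\tag{6}$$

**The metrics.** Write $\langle t\rangle=\min(Q^{13},\max(1,t))$. Let $W_j$ be the mollification of $\langle t_j-1\rangle$ at radius $\ell_j$, and set $g_j=W_j^2|d\xi|^2$. Then
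$$\langle t_j-2\rangle\le W_j\le\langle t_j\rangle .$$
Property 3 follows from this and (6). For property 2, the derivatives of $\Theta_j$ of order $1\le i\le3$ are at most $P^{O(1)}\ell_j^{1-i}$. Those of $W_j$ and $W_{j+1}$ of order $i\le2$ are at most $P^{O(1)}\ell_j^{-i}$. The chain rule and the bound on $(d\Theta_j)^{-1}$ give regularity.

For property 1, it suffices to show $(W_{j+1}\circ\Theta_j)\|d\Theta_j\|\le(1-\alpha)W_j$. This follows from (6) in each of three ranges.

- If $t_j\le\sqrt Q/2$, then $W_{j+1}\circ\Theta_j=1$ and $\|d\Theta_j\|\le1-\alpha$.
- If $\sqrt Q/2<t_j\le Q^{13}$, then $W_{j+1}\circ\Theta_j\le(t_j-2)/(2P^6)\le W_j/(2P^6)$.
- If $t_j>Q^{13}$, then $W_{j+1}\circ\Theta_j\le W_j$ and $\|d\Theta_j\|\le1-\alpha$.

**Distances.** The upper bound in property 4 follows from (3) by walking along the bridge. For the lower bound, apply Lemma VII.3 to $f=(1-\varepsilon)w_{s_j}(x,\cdot)$ with affine paths. Its hypotheses follow from (5) and $w_{s_j}\le d\le\lambda$.

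The function $(\zeta,\eta)\mapsto T\zeta$ is locally $1$-Lipschitz where $t_j<\sqrt Q$. Elsewhere its Lipschitz constant is at most $P^5\le W_j$. It is therefore $1$-Lipschitz for $g_j$, and
$$d_{g_j}(p_jx,p_jy)\ge(1-\varepsilon)w_{s_j}(x,y)-2\ell_j .$$
Condition (P3) completes the proof. ∎

## VIII. Construction of the Sphere

Keep the notation of Section VII, and put $r_j=L\ell_{j+6}$. Before applying Proposition VII.1, rescale $X$ so that $r_1\le\varepsilon d/D$ for all distinct pairs. Choose $J$ with $r_{J-1}\ge2\operatorname{diam}X$. Replace $g_J$ by $|d\xi|^2$ and $\Theta_{J-1}$ by $\frac12\mathrm{id}$. This preserves properties 1 and 2 for $j<J$.

Identify the copies of $\mathbb R^k$ through the maps $\Theta_j$, so that $g_0,\dots,g_J$ are metrics on one space. Define $b$ by $Q^{-2b}=1-\alpha$. Then $P^{-9}\le b\le1/32$. Fix a smooth nondecreasing function $\psi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $r_j\le r\le r_{j+1}$, put
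$$G(r)=(r/r_j)^{-2b}\left((1-\psi)g_j+\frac{\psi}{1-\alpha}\,g_{j+1}\right),\qquad\psi=\psi\big(\log_Q(r/r_j)\big).$$
For $r\ge r_J$, put $G(r)=(r/r_J)^{-2b}g_J$. These formulas join smoothly, and $G(r_j)=g_j$.

Give $B=[r_0,\infty)\times\mathbb R^k$ the metric $\bar g=dr^2+G(r)$. Then
$$\operatorname{Hess}r=\tfrac12\partial_rG\le-\frac br\,G,\qquad|\sec_{\bar g}|\le\frac{K}{r^2},\quad K=L^2P^{O(1)}.\tag{7}$$
The first bound follows from property 1. For the second, use the coordinates of stage $j$ on $[r_j,r_{j+1}]$. Property 2 and the coordinate formula for curvature give $|\sec|\le P^{O(1)}\ell_j^{-2}$, and there $r\le LQ^7\ell_j$. For $r\ge r_J$, the metric is a warped product with $|\sec|\le b(b+1)/r^2$.

**Lemma VIII.1 (Closing with positive Ricci curvature).** Let $Z\subset\{r>r_0\}$ be compact, and let $q>1+4(k+1)K/b$ be an integer. There is a sphere $M$ of dimension $k+q+1$ with $\operatorname{Ric}>0$, together with a nonexpansive map $\pi:M\to B$ and a section $\iota:Z\to M$ of $\pi$ that lengthens curves by a factor of at most $1+\varepsilon$.

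*Proof.* Use the coordinates $\xi$ of stage $J$. For small $\tau>0$, put
$$u=r-r_0-\tau(r^2+|\xi|^2),\qquad\Omega=\{u\ge0\}.$$
Then $\Omega$ is a coordinate ball in $\{r>r_0\}$ with $Z$ in its interior. On it, $\tau(r^2+|\xi|^2)\le r$. We claim that, for small $\tau$,
$$\frac{du^2}{2r}-\operatorname{Hess}u\ge\frac b{2r}\,\bar g\qquad\text{on }\Omega.\tag{8}$$

On $\{r\le r_J\}$, the metric is independent of $\xi$ outside a compact set, so its inverse and Christoffel symbols are bounded. On $\Omega\cap\{r\le r_J\}$, the first two derivatives of $u-r$ tend uniformly to zero as $\tau\to0$. There (8) follows from (7).

For $r\ge r_J$, write $\varphi=(r/r_J)^{-b}\le1$ and $g_E=dr^2+|d\xi|^2$. Direct calculation gives
$$-\operatorname{Hess}u=2\tau g_E+\frac br(1-2\tau r)\varphi^2|d\xi|^2+\frac{4b\tau}r\,dr\,\langle\xi,d\xi\rangle .$$
On $\Omega$, the last term is at least $-8b^2dr^2/r-\tau g_E/2$. Also $dr^2\le2du^2+8\tau rg_E$, so
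$$\frac{du^2}{2r}\ge\frac{du^2}{8r}\ge\frac{dr^2}{16r}-\frac\tau2g_E .$$
Adding these estimates bounds the left side of (8) below by
$$\frac br\varphi^2|d\xi|^2+\Big(\frac1{16}-8b^2\Big)\frac{dr^2}r\ge\frac br\,\bar g .$$
This proves the claim.

For $\delta>0$, let $M$ be the zero set of $\Phi=|y|^2-\delta u$ in the Riemannian product $B\times\mathbb R^{q+1}$. In coordinates it is an ellipsoid, hence a standard sphere. For small $\delta$, on $M$ we have
$$|\nabla\Phi|^2=4\delta u+\delta^2|\nabla u|^2\le4\delta r .$$
A tangent vector $v=(v_B,v_y)$ satisfies $\delta\,du(v_B)=2\langle y,v_y\rangle$. Since $|y|^2\le\delta r$, this gives $2|v_y|^2\ge\delta\,du(v_B)^2/(2r)$. By (8),
$$\operatorname{Hess}\Phi(v,v)=2|v_y|^2-\delta\operatorname{Hess}u(v_B,v_B)\ge\frac{\delta b}{2r}|v_B|^2 .$$

Thus the second fundamental form $\mathrm{II}=\operatorname{Hess}\Phi/|\nabla\Phi|$ is positive definite. The vectors $(0,v_y)$ with $v_y\perp y$ supply at least $q$ principal curvatures equal to $2/|\nabla\Phi|$. The extrinsic term $(\operatorname{tr}\mathrm{II})\mathrm{II}-\mathrm{II}^2$ in the Gauss equation is therefore at least $2(q-1)\mathrm{II}/|\nabla\Phi|$. By (7), the ambient term is at least $-(k+1)K|v_B|^2/r^2$. Hence
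$$\operatorname{Ric}_M(v,v)\ge\left(\frac{(q-1)b}4-(k+1)K\right)\frac{|v_B|^2}{r^2}.$$
This is positive when $v_B\ne0$. When $v_B=0$ and $v\ne0$, the ambient term vanishes and the extrinsic term is positive.

Let $\pi$ be the projection to $B$. Put $\iota(z)=(z,\sqrt{\delta u(z)}\,y_0)$ for a fixed unit vector $y_0$. Its stretch on $Z$ tends to $1$ as $\delta\to0$. ∎

*Proof of the second inequality in Theorem IV.1.* Choose a profile with $L\le n$ and $L^2\le2\nu_D(X)$. Place $x$ at $\hat x=(r_1,p_0x)\in B$. By property 3, the point $p_0x$ is within $g_j$-distance $\ell_j$ of $p_jx$ for every $j<J$. Fix a pair at distance $d$.

Let $j$ be the largest index with $r_j\le\varepsilon d$. Then $\ell_{j+2}<d\le n\ell_{j+8}$. Rise from $\hat x$ to height $r_j$, cross that slice, and descend to $\hat y$. By property 4, this can be done with length at most
$$2r_j+2\ell_j+(1+7\varepsilon)d\le(1+10\varepsilon)d .$$

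Now let $j$ be the least index with $r_j\ge2d/D$, so that $L\ell_{j+5}<2d/D$. A curve from $\hat x$ to $\hat y$ of length below $d/D$ stays in $\{r\le r_j\}$. Since $G$ decreases, projecting the curve to the slice $r=r_j$ does not lengthen it. Property 4 then gives
$$d_B(\hat x,\hat y)\ge(1-\varepsilon)d/D-3L\ell_{j+4}\ge(1-2\varepsilon)d/D .$$

Apply Lemma VIII.1 with $Z$ the union of the finitely many curves used for the upper bounds. The map $x\mapsto\iota(\hat x)$ has distortion $(1+O(\varepsilon))D$, and every dimension above $L^2P^{O(1)}$ is available. Replace $\varepsilon$ by a small constant multiple of itself. ∎

## IX. Profiles of Finite Metrics

### A. Flattening Geodesics

For a pseudometric $\rho$ on $X$, let $\mathcal K(\rho)$ be the convex hull of the functions $[f]$, where $f:X\to\mathbb R$ is $1$-Lipschitz for $\rho$. This set is compact. A *chain* is a sequence of distinct points $x_0,\dots,x_l$, and its *steps* are the consecutive pairs. It is *geodesic* if the $\rho$-lengths of its steps sum to $\rho(x_0,x_l)$.

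**Lemma IX.1 (Loss along geodesics).** For $0<\eta\le1/2$, there is $b\in\mathcal K(\rho)$ such that every geodesic chain satisfies
$$\sum_{\text{steps with }\rho\le1}(\rho-b)\le\eta\,\rho(x_0,x_l)+O(\eta^{-2}\sqrt n\log n).$$

*Proof.* There are finitely many chains. By the minimax theorem, it suffices to fix a distribution of geodesic chains $\gamma$ and find a random $1$-Lipschitz $f$, independent of $\gamma$, for which $[f]$ satisfies the inequality in expectation.

Put $A=2/\eta$. Take a random partition with cluster diameters at most $R=O(\eta^{-2}\log n)$ that splits each ball of radius $A+1$ with probability at most $\eta/2$. Condition on this partition for now.

For a geodesic chain $\gamma'$, let $\phi_{\gamma'}$ be the distance from its first point. For a cluster $S$, let $\delta_S(\gamma,\gamma')$ be the sum of $\rho-[\phi_{\gamma'}]$ over the steps of $\gamma$ with both ends in $S$. These steps lie between the first and last visits of $\gamma$ to $S$, so $0\le\delta_S\le R$. Moreover,
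$$\sum_{S\text{ meeting }\gamma'}\delta_S(\gamma,\gamma')\le4R.\tag{9}$$
To see this, let $x,y$ be the first and last points of $\gamma$ in clusters that meet $\gamma'$. (If there are none, the sum is zero.) Choose $x',y'\in\gamma'$ within distance $R$ of $x,y$. Because $\gamma'$ is geodesic,
$$[\phi_{\gamma'}](x,y)\ge\rho(x',y')-2R\ge\rho(x,y)-4R .$$
So the sum of $\rho-[\phi_{\gamma'}]$ over *all* steps of $\gamma$ between $x$ and $y$ is at most $4R$.

Let $\pi_S$ be the probability that $\gamma$ meets $S$. Independently of $\gamma$, sample $\gamma_S$ from the same distribution conditioned on meeting $S$. If $\pi_S=0$, choose $\gamma_S$ arbitrarily. Put $\bar\delta_S=\mathbb E\,\delta_S(\gamma,\gamma_S)$. Then $\bar\delta_S\le R\pi_S$. Averaging (9) over two independent chains gives $\sum_S\pi_S\bar\delta_S\le4R$. Therefore
$$\sum_S\bar\delta_S^{\,2}\le4R^2,\qquad\sum_S\bar\delta_S\le2R\sqrt n.\tag{10}$$

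Finally, take $U$ uniform in $[0,2A]$. For $x\in S$, set
$$f(x)=\min\big\{\operatorname{dist}(\phi_{\gamma_S}(x)+U,\,2A\mathbb Z),\ \rho(x,X\setminus S)\big\}.$$
This function is $1$-Lipschitz within each cluster. For $x,y$ in different clusters, both values lie in $[0,\rho(x,y)]$. So $f$ is $1$-Lipschitz on $X$.

Consider a step $(x,y)$ with $\rho\le1$. With probability at least $1-\eta$ over the partition and $U$, the ball $B(x,A+1)$ lies in one cluster $S$, and no multiple of $A$ separates the two values of $\phi_{\gamma_S}+U$. In that event $[f]=[\phi_{\gamma_S}]$ on the step. The other steps contribute at most $\eta$ times the length of the chain in expectation. Now apply (10). ∎

### B. From Geodesics to All Chains

**Lemma IX.2 (One scale).** Let $d$ be a pseudometric on $X$, and let $s>0$ and $0<\eta\le1/2$. There are a Euclidean $e\le d$ and a pseudometric $w\le d$ such that $w\le e$ on pairs with $d\le s$, and
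$$d-w\le L_0s+\min(2\eta d,ns),\qquad L_0=\sqrt n\,(\eta^{-1}\log n)^{O(1)}.$$

*Proof.* Rescale to $s=1$, and call the pairs with $d\le1$ *short*. Choose a Euclidean $b_0$ with $d/A_0\le b_0\le d$, where $3\le A_0=O(\log n)$. Put $T_*=\ln(A_0/\eta)$. Let $L_1$ be the additive error in Lemma IX.1 with parameter $\eta/T_*$.

Given $T\ge0$ and $b\in\mathcal K(d)$, assign length
$$c=\exp(-T)\,d+(1-\exp(-T))\,b$$
to short pairs, and length $c=d$ to the others. Let $\rho\le d$ be the resulting shortest-path pseudometric. Call $T$ *attainable* if some $b$ gives
$$\rho\ge d-T(\eta d/T_*+L_1).\tag{11}$$
Zero is attainable, and compactness of $\mathcal K(d)$ makes the set of attainable times closed.

Suppose $T$ is attainable. Apply Lemma IX.1 to its pseudometric $\rho$, obtaining $b'\in\mathcal K(\rho)\subset\mathcal K(d)$. On short pairs, replace $c$ by $\exp(-\tau)c+(1-\exp(-\tau))b'$. By convexity, the new lengths have the required form at time $T+\tau$.

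A $c$-shortest chain from $x$ to $y$ is geodesic for $\rho$ and has $c=\rho$ on each step. Its length therefore falls by at most $\tau(\eta d(x,y)/T_*+L_1)$. Each of the finitely many other chains remains longer than $\rho(x,y)$ when $\tau$ is small. Hence $T+\tau$ is attainable for all small $\tau>0$. It follows that every time is attainable.

Take $T=T_*$. Write $b=\mathbb E[f]$ for a random $1$-Lipschitz function $f$, and set
$$e^2=\frac{\eta b_0^2+\mathbb E\big([f]^2\big)}{1+\eta},\qquad w=\max\Big(\frac\rho{1+\eta},\ d^{(1)}\Big).$$
Then $e$ is Euclidean and $e,w\le d$. On short pairs, $d^{(1)}=0$ and $\rho\le\eta b_0+b\le(1+\eta)e$. Finally, (11) gives $d-w\le\min(2\eta d+T_*L_1,\,n)$. Take $L_0=T_*L_1$. ∎

*Proof of Theorem IV.3(a).* For dyadic $s$ below the smallest distance, set $e_s=0$ and $w_s=d$. At each later dyadic scale, obtain $e_s,w_s$ by applying Lemma IX.2 to $w_{s/2}$.

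For dyadic $s'>s$ and pairs with $d\le s$, we have $e_{s'}\le w_{s'/2}\le w_s\le e_s$. This proves both quadratic conditions. For pairs with $d\ge s$, summing the losses gives
$$d-w_s\le2L_0s+\sum_{i:\,2^i\le d}\min(2\eta d,n2^i)\le2L_0s+O\big(\eta\log(n/\eta)\big)d .$$
Take $\eta$ to be a small constant times $(\varepsilon/\log n)^2$. Then $w_s\ge d/(1+\varepsilon)-2L_0s$, and this also holds trivially when $d<s$.

By Lemma III.2, $\nu_{1+\varepsilon}(X)\le n(\varepsilon^{-1}\log n)^{O(1)}$. Apply Theorem IV.1, and replace $\varepsilon$ by $\varepsilon/3$. ∎

### C. Grids, Small Aspect Ratio, and Snowflakes

*Proof of Theorem IV.3(b).* Fix a $(D,L)$-profile of the grid. For any map of a combinatorial cube into Hilbert space, the sum of the squared main diagonals is at most the sum of the squared edges [24]. Hence $e_s^2$ has mean at most $k$ over the main diagonals of the unit cubes. These diagonals have $d=k$. By (P3), the mean of $w_s$ over them is at most $(k+k^4/s^2)^{1/2}$.

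For each diagonal direction, the $m^k$ diagonals concatenate into at most $km^{k-1}$ geodesic chains. Apply the lower bound in (P3) to the ends of each chain, use the triangle inequality for $w_s$, and average. This gives
$$\frac kD-\frac{Lsk}m\le\Big(k+\frac{k^4}{s^2}\Big)^{1/2}.$$
Since $k/D>\sqrt k$, a sufficiently large $s=s(k,D)$ forces $L\ge c(k,D)\,m$. The first inequality of Theorem IV.1 completes the proof. ∎

*Proof of Theorem IV.4.* For (a), take $e_s=0$. Put $w_s=d$ when $s$ is at most the smallest distance, and $w_s=0$ otherwise. This is a $(1,\Delta)$-profile.

For (b), choose a Euclidean $b_0$ with $d/A_0\le b_0\le d$, where $1\le A_0=O(\log n)$. At dyadic scales, set
$$e_s=b_0,\qquad w_s=\min\big(\rho^\theta,\ \rho\,s^{1-1/\theta}/A_0\big).$$
This is an increasing concave function of $\rho$ that vanishes at zero, so $w_s$ is a metric. It is at most $e_s$ when $d\le s$, and it equals $d$ when $d\ge A_0^{\theta/(1-\theta)}s$. We thus have a dyadic $(1,A_0^{\theta/(1-\theta)})$-profile. Lemma III.2 and Theorem IV.1 give both statements. ∎

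## X. Coding Advantage under Positive Ricci Curvature

*Proof of Corollary IV.5.* The construction of Cao [22, Proposition 7.1 and Lemma 3.1] gives, for arbitrarily large $k$, an undirected graph with unit edge lengths and $k$ unit-rate sessions with two properties. Each source is at distance at least $\ell=\Theta(\log k)$ from its sink. A zero-error code serves all the sessions with $O(k)$ transmissions.

Let $X$ consist of the $O(k)$ vertices used by this code, with the graph distance truncated at $\ell$. Its aspect ratio is at most $\ell$. By Theorem IV.4(a), $X$ embeds with $2d/3\le d_M\le d$ into a sphere $M$ of positive Ricci curvature. By the last sentence of Theorem IV.1, we may take $\dim M=\lceil(\log k)^{C'}\rceil$ for an absolute constant $C'$.

Running the same code at the image points costs $O(k)$. Routing costs at least $2k\ell/3$. The coding advantage is therefore $\Omega(\log k)$, which is at least a fixed power of $\dim M$. ∎

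## XI. Conclusion

Up to polylogarithmic factors in the dimension and $1+\varepsilon$ in the distortion, three inequalities satisfied by heat kernels describe the finite subsets of complete manifolds of nonnegative Ricci curvature. With the same losses, the target can always be taken to be a sphere of positive Ricci curvature. For almost-isometric embeddings the worst-case dimension is nearly linear, and a square grid comes within a polylogarithmic factor of it.

Three problems remain open here.

1. The exponent $C$ is large, so the construction does not decide embeddability in a fixed dimension. In particular, it leaves open the question of [1] for surfaces.
2. For $D\ge\sqrt2$, Theorem IV.3(b) gives the worst-case lower bound $\Omega_D\big(n^{2/(\lfloor D^2\rfloor+1)}\big)$. Is this exponent sharp? Theorem IV.1 reduces the question to one about profiles.
3. Is there a comparable convex description of the finite subsets of Einstein manifolds with positive Einstein constant?
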